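\documentclass[aps,pre,preprint,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\df}{\Delta F}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\xnl}{\langle X \rangle^{g}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Finite-Sampling Bounds on Free Energy Differences and Other Nonlinear Averages from a Single Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex nonlinear average, such as a free energy difference $\df$, is biased when it is estimated from $n$ data values. Zuckerman and Woolf proved that the bias shrinks with each additional value, whatever the distribution of the data. The usual proof applies Jensen's inequality to the $n$ subsamples obtained by deleting one value. We give
(i) a proof of the full theorem from one tangent line and the symmetry of the sample, with no family of subsamples, no conditional expectations, and no use of Jensen's inequality;
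(ii) an exact expression for the amount by which the bias shrinks; and
(iii) as a separate supplement, short proofs of the large-$n$ laws for the bias of $\df$ and its fluctuation, which avoid Edgeworth and stable-law expansions.
\end{abstract}

\maketitle

\section{Introduction}

Free energy differences are routinely obtained, in simulations and in single-molecule experiments, as exponential averages of work values \cite{Jarzynski-a,Jarzynski-b}. Such an estimate can be wrong because the model is poor, or because the data are unrepresentative. It is also wrong \emph{on average} when neither problem is present, simply because a logarithm is applied to a finite sum. This last error is our subject.

Wood and coworkers estimated its leading term \cite{Wood}, and Jarzynski observed that the expected estimate lies above the true $\df$ \cite{Jarzynski-b}. Zuckerman and Woolf then showed that the expected estimates are monotone in the sample size, for any average built from a convex monotone function. These ``generalized Jensen's inequalities'' are the main theorem of Ref.~\cite{ZW}.

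The underlying fact about sample means goes back to Marshall and Proschan \cite{MP}, and it has since been put to work in machine learning \cite{Burda}. The simplest proof known to us is the leave-one-out argument, which is also the core of the proof in Ref.~\cite{ZW}. One writes the mean of $n$ values as the mean of the $n$ means obtained by deleting one value, applies Jensen's inequality to those $n$ numbers, and takes expectations. Recent accounts are given by Mattei and Garreau \cite{MG} and by Sellke and Yin \cite{SY}, and Barczy and P\'ales treat nonlinear means explicitly \cite{BP}. A variant uses the reverse-martingale property of sample means \cite{Doob} and the conditional form of Jensen's inequality.

This report shows that neither the deletions nor Jensen's inequality is needed. The tangent at the \emph{full-sample estimate} turns that estimate into an ordinary average of identically distributed terms, and the expectation of an ordinary average does not depend on how many terms it has.

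The ingredients are classical. A tangent at the true mean gives a textbook proof of Jensen's inequality, and the symmetry we use is the one behind the reverse martingale. Our proof can be viewed as a merger of these two ideas in which the conditioning drops out. It is also related to the standard argument that a minimized sample average is biased downward \cite{MMW}. We have not found the theorem proved this way, but we claim no novelty for the inequality itself.

Section~\ref{sec:formal} fixes notation, and Sec.~\ref{sec:bound} contains the entire proof of the theorem. The next two sections are a supplement on the asymptotic results of Ref.~\cite{ZW}: Sec.~\ref{sec:asym} treats the bias and Sec.~\ref{sec:fluct} its relation to the fluctuation. Section~\ref{sec:conclude} compares the old and new arguments.

\section{Nonlinear Estimates from $n$ Data Values}
\label{sec:formal}

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$ with values in an interval $J$ and with a finite mean. (The last assumption is removed in Sec.~\ref{sec:ends}.) Let $g$ be a continuous, strictly monotone function on $J$. Angled brackets denote expectations. The nonlinear average of $X$, its estimate from $n$ values, and the expected estimate are
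\begin{equation}
\label{defs}
\xnl = g^{-1}\big(\av{g(X)}\big), \qquad
U_n = g^{-1}\Big(\frac1n\sum_{i=1}^n g(X_i)\Big), \qquad
\xnl_n = \av{U_n}.
\end{equation}
Since $U_n$ lies between the smallest and largest of $X_1,\ldots,X_n$, its mean is finite. Clearly $\xnl_1=\av{X}$.

The root-mean-square corresponds to $g(x)=x^2$ on $[0,\infty)$. For the free energy, $X$ is the work $w$ in units of $k_BT$, and $g(w)=e^{-w}$. In that case we write
\begin{equation}
\label{fdefs}
f=\frac{\df}{k_BT}=-\log\av{e^{-w}}, \qquad
F_n=-\log\Big(\frac1n\sum_{i=1}^n e^{-w_i}\Big), \qquad
f_n=\av{F_n},
\end{equation}
and we assume that $f$ is finite.

\section{Generalized Jensen's Inequalities: One Tangent Line Suffices}
\label{sec:bound}

\subsection{Statement and proof}

We use one property of a convex function $g$: its graph lies above its tangents. That is, for $u$ in the interior of $J$ and $x$ in $J$,
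\begin{equation}
\label{tangent}
g(x)-g(u)\;\ge\; g'(u)\,(x-u),
\end{equation}
where $g'$ is the right derivative. If $g$ is strictly convex, equality holds only at $x=u$. The slope $g'(u)$ is finite; it is positive if $g$ is strictly increasing and negative if $g$ is strictly decreasing.

\medskip
\noindent\emph{Theorem:}\\
If $g$ is convex and increasing, then for every distribution of $X$ and every $n\ge2$,
\begin{equation}
\label{main}
\xnl_{n}\;\ge\;\xnl_{n-1}.
\end{equation}
The inequality is strict if $g$ is strictly convex and $X$ is not almost surely constant. If $g$ is convex and decreasing, the same statements hold with the inequality reversed.

\medskip
\noindent\emph{Proof:}\\
Fix $n$ and define the random function
\begin{equation}
\label{Tdef}
T(x)=U_n+\frac{g(x)-g(U_n)}{g'(U_n)} .
\end{equation}
Then $T(U_n)=U_n$, and $T(x)\ge x$ by (\ref{tangent}). (If $U_n$ is an endpoint of $J$, all $n$ data values equal it. We then evaluate $T$ only at that point, and may put $g'=1$.) Because $T$ is an affine function of $g$,
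\begin{equation}
\label{linear}
T(U_k)=\frac{T(X_1)+\cdots+T(X_k)}{k}, \qquad k\le n .
\end{equation}
Permuting the $n$ data values does not change $T$, so the terms $T(X_i)$ all have the same mean. This mean exists in $(-\infty,\infty]$ because $T(X_i)\ge X_i$. Hence the mean of (\ref{linear}) does not depend on $k$, and
\begin{equation}
\label{chain}
\av{U_{n-1}}\;\le\;\av{T(U_{n-1})}\;=\;\av{T(U_n)}\;=\;\av{U_n}.
\end{equation}
This is (\ref{main}).

If $g$ is strictly convex, equality in (\ref{chain}) forces $U_{n-1}=U_n$, and hence $X_n=U_{n-1}$, almost surely. Thus $X_n$ is independent of itself, and so is constant. If $g$ is decreasing, then $g'<0$ gives $T(x)\le x$, and the inequalities reverse. \hfill$\square$

\medskip
Strict convexity is left implicit in Ref.~\cite{ZW}. Some such hypothesis is necessary for strictness, since $g(x)=x$ gives equality for all $n$.

\subsection{Infinite samples and infinite means}
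\label{sec:ends}

We take $g$ increasing here; the decreasing case follows on replacing $X$ by $-X$ and $g(x)$ by $g(-x)$.

Suppose $\av{g(X)}$ is finite. Drawing the tangent in (\ref{Tdef}) at the constant $\xnl$, in place of $U_n$, gives $\av{U_k}\le\av{T(X_1)}=\xnl$ for every $k$. Therefore
\begin{equation}
\label{ladder}
\av{X}=\xnl_1\le\xnl_2\le\cdots\le\xnl ,
\end{equation}
and Jensen's inequality appears as a consequence of the argument.

The sequence (\ref{ladder}) converges to $\xnl$. Indeed, with the original $T$, Eq.~(\ref{linear}) at $k=n$ shows that $U_n-(X_1+\cdots+X_n)/n$ is nonnegative. By the strong law of large numbers this difference tends to $\xnl-\av{X}$ almost surely. Fatou's lemma then gives $\liminf_n\av{U_n}\ge\xnl$.

The finite mean of $X$ was only a convenience: (\ref{main}) holds whenever both sides are defined in $[-\infty,\infty]$. There is nothing to prove unless $\av{U_n}<\infty$ and $\av{U_{n-1}}>-\infty$. In that case (\ref{linear}) gives
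\[
T(X_n)=nU_n-(n-1)T(U_{n-1})\le nU_n-(n-1)U_{n-1}.
\]
So the common mean of the $T(X_i)$ exists in $[-\infty,\infty)$, and (\ref{chain}) stands. The strictness argument also stands when both sides are finite.

\subsection{The free energy case}

Only one inequality was used in (\ref{chain}), so the proof also identifies the gap. For all $k\le n$,
\begin{equation}
\xnl_n-\xnl_k=\av{T(U_k)-U_k}.
\end{equation}

For the free energy the argument is especially transparent. Each of $n$ Boltzmann factors supplies, on average, the fraction $1/n$ of their sum. With $\delta=F_k-F_n$ it follows that
\begin{equation}
\av{e^{-\delta}}
=\frac nk\left\langle\frac{e^{-w_1}+\cdots+e^{-w_k}}{e^{-w_1}+\cdots+e^{-w_n}}\right\rangle=1,
\qquad\text{so}\qquad
f_k-f_n=\av{e^{-\delta}-1+\delta}\ge0 .
\end{equation}
A related identity, which expresses $f_n-f$ as a relative entropy, is due to Domke and Sheldon \cite{DS}.

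\section{Asymptotic Behavior: Finite and Divergent Moments Together}
\label{sec:asym}

Zuckerman and Woolf obtained the large-$n$ behavior of $f_n$ by expanding the density of a sum of Boltzmann factors about its Gaussian or stable limit \cite{ZW}. That density can be bypassed with Frullani's integral for the logarithm. The device is well known; see Merhav and Sason \cite{MS} for its history, and Lamkin and Tkocz \cite{LT} for a similar treatment of sample means. Below, $B$ denotes a constant that is independent of $n$ and $t$ and may change from line to line.

\subsection{An exact formula}

Put $Z=e^{-(w-f)}$, so that $\av{Z}=1$ and $F_n-f=-\log\bar Z_n$, where $\bar Z_n$ is the mean of $n$ copies of $Z$. Define
\[
L(s)=\av{e^{-sZ}}, \qquad \Lambda(s)=s+\log L(s)\ge0,
\]
where the sign follows from (\ref{ladder}), and
\begin{equation}
D_n(t)=\av{e^{-t\bar Z_n}}-e^{-t}=L(t/n)^n-e^{-t}=e^{-t}\big(e^{n\Lambda(t/n)}-1\big).
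\end{equation}

Let $K_1(t)=1$ and $K_2(t)=2(\gamma+\log t)$, with $\gamma$ Euler's constant. For $j=1,2$ we have $\int_0^\infty e^{-tu}K_j(t)\,\dd t=j(-\log u)^{j-1}/u$. Integrating over $u$ from $x$ to $1$ gives
\begin{equation}
\label{frullani}
(-\log x)^j=\int_0^\infty\big(e^{-tx}-e^{-t}\big)K_j(t)\,\frac{\dd t}{t}.
\end{equation}
The same calculation bounds the integral of the absolute value by $B(1+|\log x|^j)$. Assume that $\av{|w|^j}<\infty$. Since $|\log\bar Z_n|\le\max_{i\le n}|w_i-f|$, Fubini's theorem applies, and
\begin{equation}
\label{exact}
\av{(F_n-f)^j}=\int_0^\infty D_n(t)\,K_j(t)\,\frac{\dd t}{t}.
\end{equation}

Two estimates control this integral. Let $c=1-L(1)$, so that $0<c<1$. Convexity of $L$ gives
\begin{equation}
\label{small}
L(s)\le1-cs\le e^{-cs}, \qquad 0\le s\le1 .
\end{equation}
The range $t>n$ in (\ref{exact}) contributes at most
\begin{equation}
\label{large}
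(1-c)^{n-1}\int_1^\infty L(s)\,K_j(ns)\,\frac{\dd s}{s}=O\big((1-c)^n\log n\big).
\end{equation}
Here we used $K_j(ns)\le(1+\gamma^{-1}\log n)K_j(s)$ for $s\ge1$, and the absolute convergence of (\ref{exact}) at $n=1$.

\subsection{The leading term}

Suppose that
\begin{equation}
\label{hyp}
\Lambda(s)\sim Cs^\alpha \quad (s\to0), \qquad C>0, \quad 1<\alpha\le2 .
\end{equation}
This covers both cases considered in Ref.~\cite{ZW}. If $Z$ has a finite variance $\kappa_2>0$, then (\ref{hyp}) holds with $\alpha=2$ and $C=\kappa_2/2$. If instead $\Pr(Z>z)\sim Az^{-\alpha}$ with $A>0$ and $1<\alpha<2$, dominated convergence gives
\[
L(s)-1+s=\int_0^\infty(1-e^{-u})\Pr(Z>u/s)\,\dd u\;\sim\;A\,\frac{\Gamma(2-\alpha)}{\alpha-1}\,s^\alpha .
\]
The left side differs from $\Lambda(s)$ by $O(s^2)$, so (\ref{hyp}) holds with $C=A\,\Gamma(2-\alpha)/(\alpha-1)$.

Under (\ref{hyp}), $n^{\alpha-1}D_n(t)\to Ct^\alpha e^{-t}$ for each $t$. For $t\le n$, the inequality $e^a-1\le ae^a$ and (\ref{small}) give
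\[
0\le n^{\alpha-1}D_n(t)\le n^\alpha\Lambda(t/n)\,L(t/n)^n\le B\,t^\alpha e^{-ct}.
\]
By dominated convergence and (\ref{large}),
\begin{equation}
\label{limit}
n^{\alpha-1}\av{(F_n-f)^j}\;\longrightarrow\;C\int_0^\infty t^{\alpha-1}e^{-t}K_j(t)\,\dd t .
\end{equation}
For $j=1$ the limit is $C\,\Gamma(\alpha)$. In the finite-variance and long-tailed cases, respectively, this reads
\begin{equation}
f_n-f\sim\frac{\kappa_2}{2n}
\qquad\text{and}\qquad
f_n-f\sim\frac{\pi A}{\sin\pi(\alpha-1)}\,\frac{1}{n^{\alpha-1}} .
\end{equation}

\subsection{Higher terms when moments are finite}

Suppose $\av{Z^{p+1}}<\infty$ for an integer $p\ge1$. Then $\chi(s)=\Lambda(s)/s=\int_0^1\Lambda'(\theta s)\,\dd\theta$ has $p$ continuous derivatives on $[0,1]$, and $\chi(0)=0$. Put $G(t,\epsilon)=\exp[-t+t\chi(\epsilon t)]$, so that $D_n(t)=G(t,1/n)-G(t,0)$.

For $0\le\epsilon t\le1$, Eq.~(\ref{small}) gives $G\le e^{-ct}$. The chain rule then gives $|\partial_\epsilon^mG|\le B(t^2+t^{2m})e^{-ct}$ for $1\le m\le p$. Taylor's theorem in $\epsilon$, dominated convergence and (\ref{large}) yield
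\begin{equation}
f_n=f+\sum_{m=1}^p\frac{\varphi_m}{n^m}+o(n^{-p}), \qquad
\varphi_m=\frac1{m!}\int_0^\infty\partial_\epsilon^mG(t,0)\,\frac{\dd t}{t}.
\end{equation}
In terms of the cumulants $\kappa_i$ of $Z$, we have $\Lambda(s)=\kappa_2s^2/2-\kappa_3s^3/6+\cdots$. Hence $\varphi_1=\kappa_2/2$ and, when $p\ge2$, $\varphi_2=3\kappa_2^2/4-\kappa_3/3$. These are the coefficients found in Ref.~\cite{ZW}.

\section{The Universal Ratio of Bias to Fluctuation}
\label{sec:fluct}

Assume (\ref{hyp}) and $\av{w^2}<\infty$, and let $\sigma_n^2=\av{(F_n-f)^2}-(f_n-f)^2$ be the variance of $F_n$. For $j=2$ the limit in (\ref{limit}) is $2C\,\Gamma(\alpha)[\gamma+\psi(\alpha)]$, where $\psi=\Gamma'/\Gamma$. The term $(f_n-f)^2$ is of higher order. The constant $C$ therefore cancels from the ratio, leaving
\begin{equation}
\label{universal}
\lim_{n\to\infty}\frac{f_n-f}{\sigma_n^2}=\frac{1}{2\,[\gamma+\psi(\alpha)]}.
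\end{equation}

This is the universal relation of Ref.~\cite{ZW}, with its constant in closed form. It equals $1/2$ at $\alpha=2$. At $\alpha=1.25$, $1.5$ and $1.75$ it is approximately $1.43$, $0.815$ and $0.61$, matching the values obtained there by numerical integration.

\section{Summary and Discussion}
\label{sec:conclude}

The generalized Jensen's inequalities reduce to the single line (\ref{chain}). The leave-one-out proof is itself short, so the saving lies in the ingredients more than in the length. That proof needs a family of $n$ subsamples, a double-counting identity among them, the $n$-point Jensen inequality with its equality case, and the symmetry of the sample. The present proof keeps the symmetry and replaces everything else by the tangent bound (\ref{tangent}), at the cost of one remark on endpoints and one on the existence of a mean. The same tangent gives strictness, the reversal for decreasing $g$, the bound by the true average, and the size of the gap.

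Independence entered the proof of the theorem only through the equality case. The inequality (\ref{main}) thus holds for exchangeable data, as is already known \cite{MP,MG}.

For the large-$n$ behavior of $\df$ estimates, the Gaussian and L\'evy regimes both follow from the one limit (\ref{limit}). No limit law is required, and the work distribution need not have a density. We have not revisited the corresponding expansions for power means in Ref.~\cite{ZW}.

\end{document}
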